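# Minimum Structural Sensor Placement for Switched Linear Systems When the Model of the Unknown Inputs Is Also Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask when the state and the unknown inputs of a continuous-time switched linear system can be recovered if the inputs come from a linear latent model of which only an order bound is known. The switching signal is known and may be chosen, and the latent model does not switch. First, we show that recovery is possible for every order exactly when the input-free system is observable and one matrix pencil has full column rank everywhere. In this pencil, the differences between the modes act as additional sensors. Under the same conditions, a fast periodic switching signal stably recovers all bounded inputs of a given bandwidth.

Next, for structured systems with $n$ states, independent parameters, and dedicated sensors, we give necessary and sufficient graph conditions and a $(2+\ln n)$-approximation for minimum sensor placement.

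Lastly, we find a sharp threshold in the number $m\ge2$ of modes. Let $\ell$ be the least number such that the inputs can be assigned to distinct (state, mode) pairs at which they enter, with at most $\ell$ inputs per state. Suppose that $m\ge\ell+2$, or that $m\ge\ell+1$ and all modes have the same input pattern. Then every placement that works for constant inputs works for every latent model, and one maximum matching finds an optimal placement. With one mode fewer, in either case, the problem is NP-hard to approximate within $c\log n$ for some $c>0$.

## 1 Introduction

Power grids, vehicle formations, and other networks change their dynamics when links fail or operating regimes change. They are also driven by signals that are not measured, such as demand or wind. A common way to estimate such signals is to regard them as the output of a latent linear system and to append that system to the plant.

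Reed, Ramos, Bogdan, and Pequito [1] solved the minimum structural sensor placement problem for switched systems augmented in this way. Their placements can have fewer sensors than unknown inputs: in their power-system example, one sensor recovers two unknown loads. However, the reconstruction uses the matrices of the latent model, so the inputs are unknown only through their initial condition. In practice, the frequencies and decay rates of a disturbance are seldom available. This raises the question that we study: *how many more sensors are needed if the latent model is unknown as well?*

Earlier work suggests a high price. Exact recovery of $p$ arbitrary inputs requires at least $p$ sensors. This setting is treated in [2] for time-invariant systems and in [3,4] for switched systems. For structured time-invariant systems, Cheng et al. [5] gave conditions based on the Dulmage–Mendelsohn decomposition. They also proved that minimum placement is NP-hard to approximate within a logarithmic factor, and proposed a two-stage algorithm.

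Martinelli [6] gave a symbolic procedure that decides the local observability of a given control-affine system with analytic unknown inputs. It does not address zero patterns or sensor placement. It is also well known, for instance in inertial navigation [7], that changing the dynamics can expose *constant* biases. Recently, Eslami and Yu [8] used this effect in a purpose-built switched system. Under a sufficient rank condition on the difference of two DC gains, they recover constant attacks asymptotically, and time-varying ones up to an error proportional to their rate. To our knowledge, sensor placement for switched systems with an unknown latent model has not been studied.

Our contributions are as follows. Throughout, the switching signal is known and may be chosen, and the latent model does not depend on the mode.

1. We characterize the systems whose state and inputs can be recovered from an order bound $r$ alone. The number of switches that we use is linear in $r$, which cannot be improved in general. The same systems allow stable recovery of bounded band-limited inputs.
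2. For independent parameters and dedicated sensors, we give graph conditions, a polynomial-time test, and a $(2+\ln n)$-approximation algorithm.
3. In that setting, we show that *no* additional sensor is needed once the number of modes exceeds the number of inputs per state by two, or by one if the input pattern is the same in all modes. Placement is then solvable in polynomial time, and both thresholds are sharp.

For example, consider a strongly connected network with two modes, in both of which every node has a self-loop and its own unknown input. For almost all parameter values, one sensor recovers all $n$ states and all $n$ inputs without a latent model. Either mode alone would require $n$ sensors.

Section 2 states the problem. Section 3 presents the observability conditions and the algorithm. Section 4 establishes the threshold. Section 5 revisits the power-system example of [1], and Section 6 concludes. The proofs are in the Appendix.

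## 2 Problem statement

Consider the system
$$
\dot x(t)=A_{\sigma(t)}x(t)+F_{\sigma(t)}d(t),\qquad y(t)=Cx(t)+Dd(t), \tag{1}
$$
with state $x\in\mathbb R^n$, unknown input $d\in\mathbb R^p$, and output $y\in\mathbb R^q$, where $n,p\geq1$. The known switching signal $\sigma$ takes values in $\mathbb M=\{1,\dots,m\}$ and has finitely many switches on each bounded interval.

Let $\mathcal L_r$ be the set of all signals of the form
$$
d(t)=H\eta(t),\qquad \dot\eta(t)=Q\eta(t),\qquad \eta(t)\in\mathbb R^r, \tag{2}
$$
where $Q$, $H$, and $\eta(0)$ are all arbitrary. In contrast to [1], the matrix $Q$ is unknown and does not switch with the plant.

**Definition 1 (Model-free observability).** System (1) is *model-free observable* if, for every $r\ge1$, there is a switching signal on a finite interval under which the map $(x(0),d)\mapsto y$ is injective on $\mathbb R^n\times\mathcal L_r$. Such a signal is said to *resolve order $r$*. ∘

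Let $\mathcal X=\{x_1,\dots,x_n\}$, $\mathcal D=\{d_1,\dots,d_p\}$, and $\mathcal V=\mathcal X\cup\mathcal D$. The structural results use two assumptions, both taken from [1].

**A1.** The sensors are dedicated: $y$ lists the variables in a set $\mathcal J\subseteq\mathcal V$.

**A2.** We are given patterns $\bar A_k,\bar F_k$ with entries in $\{0,\star\}$. The $\star$ entries are independent real parameters, both within a mode and across modes.

A choice of values for the parameters is called a *realization*.

**Definition 2.** A set $\mathcal J$ is *feasible* if almost every realization is model-free observable. ∘

Given the patterns, we seek to solve
$$
\min_{\mathcal J\subseteq\mathcal V}\ |\mathcal J|\qquad\text{s.t. }\mathcal J\text{ is feasible.} \tag{$\mathcal P$}
$$

## 3 Minimum Structural Sensor Placement with an Unknown Latent Model

We first treat numerical systems, for which A1 and A2 are not needed. We then derive graph conditions and an algorithm for $\mathcal P$.

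For a word $w=k_1\cdots k_g$ over $\mathbb M$, write $|w|=g$ and $A_w=A_{k_g}\cdots A_{k_1}$. The empty word gives the identity. Define
$$
P(\lambda)=\begin{bmatrix}A_1-\lambda I&F_1\\ \vdots&\vdots\\ A_m-\lambda I&F_m\\ C&D\end{bmatrix}.
$$

**Theorem 3 (Necessary and sufficient conditions).** System (1) is model-free observable if and only if the following two conditions hold:

- **(C1)** $\bigcap_w\ker CA_w=\{0\}$;
- **(C2)** $\operatorname{rank}P(\lambda)=n+p$ for every $\lambda\in\mathbb C$.

If they hold, let $L=n+2r(p+1)+1$. The signal that runs $(2n+1)L$ times through the cycle $1,\dots,m$ resolves order $r$ for almost every choice of its $m(2n+1)L$ dwell times.

If either condition fails, some nonzero $(x(0),d)\in\mathbb R^n\times\mathcal L_2$ gives $y\equiv0$ under every switching signal. ∘

Condition (C1) is the usual observability condition for the switched system without inputs [9].

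> **Remark 4.** Subtract the first block row of $P(\lambda)$ from the next $m-1$ block rows. The result is the Rosenbrock matrix of mode 1 with the extended output
> $$\hat Cx+\hat Dd=\Big(y,\ \big((A_k-A_1)x+(F_k-F_1)d\big)_{k=2}^m\Big). \tag{3}$$
> Thus, once (C1) holds, every difference between two modes counts as a sensor, however far from the physical sensors it occurs. ⋄

The number of switches in Theorem 3 has the right order of growth in $r$.

**Proposition 5.** If $mq<p$, every signal that resolves order $r$ has at least $r/n$ switches. ∘

The same two conditions also cover inputs that have no finite-dimensional model. We write $\|\cdot\|_I$ for the supremum of the Euclidean norm over $I$.

**Theorem 6 (Smooth and band-limited inputs).** Assume (C1) and (C2), and fix an integer $s\ge1$. There are constants $\kappa,\varepsilon_0>0$ and a $1$-periodic signal $\sigma_1$, with at most $(n+sp)^2$ dwell intervals per period, such that the following holds for $\sigma(t)=\sigma_1(t/\varepsilon)$ and $0<\varepsilon\le\varepsilon_0$.

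(a) On each period $I=[j\varepsilon,(j+1)\varepsilon]$, every solution of (1) with $d\in C^s$ satisfies
$$
\|(x,d)\|_I\le\kappa\,\varepsilon^{-2n}\big(\|y\|_I+\varepsilon^s\|d^{(s)}\|_I\big). \tag{4}
$$

(b) Let $s=2n+1$ and $\kappa\varepsilon\Omega^s\le1/2$. Every solution on $\mathbb R$ whose input is bounded and has spectrum in $[-\Omega,\Omega]$ satisfies
$$\|(x,d)\|_{\mathbb R}\le2\kappa\varepsilon^{-2n}\|y\|_{\mathbb R}.$$
By linearity, $y$ determines such a solution uniquely, with Lipschitz dependence. ∘

> **Remark 7.** If $q<p$, the last term of (4) cannot be dropped. The Rosenbrock matrix of each mode then has a nonzero polynomial null vector $v(\lambda)$. For a bump function $\varphi$ supported in a dwell interval of that mode, $(x,d)=v(\frac{d}{dt})\varphi$ is a nonzero solution with zero output. ⋄

### Example 1

Let $A_1$ be the shift matrix of the chain $x_1\to\cdots\to x_n$. Let $A_2=A_1-I$, $F_1=F_2=I$, and $y=x_n$. The pair $(A_1,C)$ is observable, so (C1) holds. The extended output (3) contains $-x$ and $F_1$ is injective, so (C2) holds. Hence one sensor recovers $n$ unknown inputs, although the switching only turns a damping term on and off.

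### Graph conditions and algorithm

From now on we assume A1 and A2. The *union digraph* on $\mathcal X$ has an edge $x_j\to x_i$ if $\bar A_k(i,j)=\star$ for some $k$. Its strongly connected components (SCCs) without outgoing edges are the *target-SCCs* $\mathcal S_1,\dots,\mathcal S_\alpha$.

We also use a bipartite multigraph between the variables $\mathcal V$ and the *rows* $\mathcal R=\mathcal X\times\mathbb M$. It has two kinds of edges:

- a *parameter edge* joins $v$ to $(x_i,k)$ if $[\bar A_k\ \bar F_k]$ has a $\star$ in row $i$ and column $v$;
- a *derivative edge* joins $x_i$ to $(x_i,k)$, for every $i$ and $k$.

For $S\subseteq\mathcal V$, let $N(S)$ be the set of rows joined to $S$ by an edge of either kind. The set $S$ is *tight* if $|N(S)|=|S|$. It is *resonant* if it is tight and some perfect matching between $S$ and $N(S)$ uses a derivative edge. These notions do not depend on $\mathcal J$, and every resonant set contains a state.

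**Theorem 8 (Graph conditions).** A set $\mathcal J$ is feasible if and only if the following three conditions hold:

- (i) $\mathcal J$ meets every target-SCC;
- (ii) $\mathcal V\setminus\mathcal J$ can be matched into $\mathcal R$ by parameter edges;
- (iii) $\mathcal J$ meets every resonant set.

If one of them fails, almost no realization is model-free observable. ∘

Together, (i) and (ii) are the conditions of [1] for $\bar Q_k=0$, that is, for constant inputs. Therefore, (iii) is the entire cost of not knowing the latent model. It is a Dulmage–Mendelsohn condition of the kind used for time-invariant systems in [5,12], and it can be tested in the same way.

Given a matching $\mathcal M$ as in (ii), define a digraph $\mathcal G_{\mathcal M}$ on $\mathcal V\setminus\mathcal J$. For each edge outside $\mathcal M$ that joins $v$ to the row matched with $v'$, draw an arc $v\to v'$, with loops allowed. Arcs that come from derivative edges are *derivative arcs*. A vertex is *free* if it has a path, possibly of length zero, to a vertex adjacent to an unmatched row.

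Let $\mathcal Z_1,\dots,\mathcal Z_\beta$ be the SCCs of $\mathcal G_{\mathcal M}$ that contain a derivative arc and no free vertex. Let $\mathcal T_b$ be the set of vertices reachable from $\mathcal Z_b$.

**Corollary 9.** We have $\beta\le n$, and each $\mathcal T_b$ is resonant. Every resonant set disjoint from $\mathcal J$ contains some $\mathcal T_b$. Hence (iii) holds if and only if $\beta=0$, and feasibility can be tested by one maximum matching and linear-time graph searches. ∘

In Algorithm 1, Steps 1–3 follow the matching construction of [1,13]. The two-stage structure follows [5].

**Algorithm 1: Dedicated solution to $\mathcal P$**

*Input:* the patterns $\bar A_k,\bar F_k$, $k\in\mathbb M$. *Output:* a set $\mathcal J$.

1. **Compute** the target-SCCs. For each $\mathcal S_a$, add a row $t_a$ joined to the states of $\mathcal S_a$.
2. **Find** a maximum matching that uses only parameter edges and these new edges. Let $\nu$ be its size.
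3. **Set** $\mathcal J_0$ to contain the variables not matched into $\mathcal R$, and one state of each $\mathcal S_a$ whose row $t_a$ is unmatched.
4. **Compute** $\mathcal T_1,\dots,\mathcal T_\beta$ for $\mathcal J_0$, using the restriction of the matching to $\mathcal V\setminus\mathcal J_0$.
5. **Set** $\mathcal J=\mathcal J_0$. While $\mathcal J$ misses some $\mathcal T_b$, add a variable that lies in the largest number of missed sets.

**Theorem 10.** The set $\mathcal J_0$ is a smallest set satisfying (i) and (ii), and $|\mathcal J_0|=n+p+\alpha-\nu$. Algorithm 1 runs in polynomial time and returns a feasible set whose size is at most $2+\ln n$ times the optimum of $\mathcal P$. ∘

### Example 2

Take two modes and two states, with a sensor on $x_2$. Let $\dot x_1=a_kx_1+f_kd_1$ in mode $k$. Let $x_1$ and $d_2$ enter $\dot x_2$ in mode 1 only. Conditions (i) and (ii) hold, so constant inputs are recovered.

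However, $\{x_1,d_1,d_2\}$ is resonant. For $\lambda=(a_1f_2-a_2f_1)/(f_2-f_1)$, the same input $d_1$ sustains $x_1=e^{\lambda t}$ in both modes, while $d_2$ hides this motion from the sensor. The next section shows that the obstruction disappears if $d_2$ acts in both modes.

## 4 Special Classes of Systems in Which No Additional Sensors Are Needed

### 4.1 A threshold in the number of modes

**Definition 11.** The *input load* $\ell$ is the least integer such that $\mathcal D$ can be matched into $\mathcal R$ using at most $\ell$ rows of each state. We set $\ell=\infty$ if $\mathcal D$ cannot be matched. The inputs are *persistent* if $\bar F_1=\cdots=\bar F_m$. ∘

Persistence concerns only the patterns. If each input can be given its own entry state, then $\ell=1$.

**Theorem 12.** Suppose that $m\ge\ell+2$, or that the inputs are persistent and $m\ge\ell+1$. Then $\mathcal J$ is feasible if and only if it satisfies (i) and (ii). Consequently, the optimum of $\mathcal P$ is $n+p+\alpha-\nu$, the same as for constant inputs, and Steps 1–3 of Algorithm 1 attain it. ∘

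Neither bound on $m$ can be lowered.

**Theorem 13.** There is a constant $c>0$ such that, for each fixed $m\ge2$, approximating $\mathcal P$ within $c\log n$ is NP-hard in each of the following classes:

- (a) systems with $m=\ell+1$;
- (b) systems with persistent inputs and $m=\ell$.

This holds even when every state has a self-loop in every mode and one sensor suffices for constant inputs. ∘

### 4.2 Systems with nodal dynamics

**Corollary 14.** Suppose that every state has a self-loop in every mode. Under either hypothesis of Theorem 12, $\mathcal J$ is feasible if and only if it meets every target-SCC. The optimum is then $\alpha$, whatever the number of inputs, and an optimal set can be found in time linear in the number of vertices and edges.

For $m\ge2$, the same conclusion holds if instead all $F_k$ equal one fixed matrix of full column rank and only the entries of the $A_k$ are independent parameters. ∘

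## 5 Real-World Example

The IEEE 5-bus model in [1] has a healthy mode and a faulty mode, nodal dynamics, and one target-SCC. Its two unknown demands act on two different loads in both modes. Thus the inputs are persistent, $\ell=1$, and $m=2$.

Under the independence assumption A2, Corollary 14 shows that the single sensor chosen in [1] is feasible. For almost every realization and a suitable alternation of the modes, it determines the state and both demands from an order bound or a bandwidth bound alone.

Assumption A2 matters here, because it lets all coefficients change with the mode. Suppose instead that a fault removes one directed link and leaves every other coefficient unchanged. Then Theorem 3 should be used directly. The additional output in (3) is a multiple of the state at the tail of that link, so in (C2) the fault counts as exactly one more sensor, placed at that state.

## 6 Conclusions

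We characterized when a known, suitably chosen switching signal can replace knowledge of a mode-independent latent model of the inputs. For structured systems with independent parameters and dedicated sensors, the sensors needed for constant inputs suffice once the number of modes passes a threshold set by the input load. One mode below that threshold, with at least two modes, the best polynomial-time approximation ratio is $\Theta(\log n)$ unless P = NP.

We did not treat unknown switching signals or unknown latent models that switch with the plant. The exponent $2n$ and the constant $\kappa$ in (4) were not optimized, and placing sensors so as to reduce them is a natural next problem.

## Appendix

The following lemma underlies Theorems 3 and 6. Its bound $2n$ does not depend on the latent model.

**Lemma 15.** Assume (C1) and (C2). For arbitrary $Q$ and $H$, let
$$
z=\begin{bmatrix}\eta\\x\end{bmatrix},\qquad A_k'=\begin{bmatrix}Q&0\\F_kH&A_k\end{bmatrix},\qquad C'=\begin{bmatrix}DH&C\end{bmatrix}.
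$$
If $C'A_w'z=0$ for all $|w|\le2n$, then $x=0$ and $H\eta=0$. ∘

**Proof.** Let $\mathcal K_j=\bigcap_{|w|\le j}\ker C'A_w'$, so that $A_k'\mathcal K_j\subseteq\mathcal K_{j-1}$ for $j\ge1$.

First, we show that the extended output (3), with $d=H\eta$, vanishes on $\mathcal K_n$. For $z\in\mathcal K_n$,
$$
(A_k'-A_1')z=(0,v)\in\mathcal K_{n-1},\qquad v=(A_k-A_1)x+(F_k-F_1)H\eta .
$$
Since $C'A_w'(0,v)=CA_wv$, we get $CA_wv=0$ for $|w|\le n-1$. The subspaces $\bigcap_{|w|\le j}\ker CA_w$, preceded by $\mathbb R^n$, decrease strictly until they become constant. They therefore reach their limit by $j=n-1$, and (C1) gives $v=0$. Also $C'z=0$, which proves the claim.

Second, we use the recursion of [2]. Set $V_0=\mathbb R^n$ and
$$
V_{j+1}=\{x:\ \exists d\ \text{ with }A_1x+F_1d\in V_j\text{ and }\hat Cx+\hat Dd=0\}.
$$
These subspaces also decrease strictly until they become constant, so $V_n=V_{n+1}$. Choosing $d$ on a basis of $V_n$ gives a linear map $G$ with $(A_1+F_1G)V_n\subseteq V_n$ and $(\hat C+\hat DG)V_n=0$. If $V_n\ne\{0\}$, take a complex eigenpair $(\lambda,x_*)$ of $A_1+F_1G$ on $V_n$. By Remark 4, $P(\lambda)(x_*,Gx_*)=0$, contrary to (C2). Hence $V_n=\{0\}$.

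Finally, let $z\in\mathcal K_{2n}$, and write $(A_1')^jz=(\eta^j,x^j)$ and $d^j=H\eta^j$. For $0\le j\le n$, this vector lies in $\mathcal K_n$, so
$$
x^{j+1}=A_1x^j+F_1d^j,\qquad \hat Cx^j+\hat Dd^j=0 .
$$
It follows that $x^0,x^1\in V_n=\{0\}$. Then $F_1d^0=0$ and $\hat Dd^0=0$, so $P(0)(0,d^0)=0$. By (C2), $d^0=0$. ∎

**Proof of Theorem 3.** *Necessity.* If (C1) fails, take $d=0$ and a nonzero $x(0)\in\bigcap_w\ker CA_w$. This subspace is invariant under every mode and lies in $\ker C$.

If $P(\lambda)(x_*,d_*)=0$ for a nonzero pair, then $e^{\lambda t}(x_*,d_*)$ solves every mode with zero output. Its real or imaginary part is nonzero, and the corresponding input lies in $\mathcal L_2$.

*Sufficiency.* We use a dimension count in the spirit of Sontag [14]. The difference $d$ of two signals in $\mathcal L_r$ satisfies $\chi(\frac{d}{dt})d=0$ for a monic polynomial $\chi$ of degree $2r$. It therefore has a latent model with $\eta=(d,\dot d,\dots,d^{(2r-1)})\in\mathbb R^{2rp}$, a block companion matrix $Q(\chi)$, and $H=[I\ 0\ \cdots\ 0]$.

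Let $Z\subseteq\mathbb R^{L-1}$ be the open set of triples $\zeta=(\chi,\eta(0),x(0))$ with $(\eta(0),x(0))\ne0$. By linearity, it suffices to show that, for almost all dwell times, no $\zeta\in Z$ gives zero output.

Divide the signal into $L$ rounds of $2n+1$ cycles. Let $\tau^j$ be the vector of dwell times in round $j$. Let $f_j(\zeta,\tau^1,\dots,\tau^j)$ be the output at the end of that round. Its expression through matrix exponentials is analytic for all real values of the arguments.

We claim that $f_j$ is not identically zero in $\tau^j$, for any fixed $\zeta\in Z$ and $\tau^1,\dots,\tau^{j-1}$. Suppose otherwise, and let $z=(\eta,x)\ne0$ be the augmented state at the start of round $j$. Given a word $w$ with $|w|\le2n$, select its $i$th letter in cycle $i+1$ of the round. Differentiate once with respect to each selected dwell time. Then set the first dwell time of the round to $t$ and all the others to zero. This gives
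$$C'A_w'e^{A_1't}z=0\quad\text{for all }t.$$
By Lemma 15, $x=0$ and $He^{Qt}\eta=0$ for all $t$. The companion form then forces $\eta=0$, a contradiction.

Now let $W$ be the set of $(\zeta,\tau)$, with $\zeta\in Z$, at which $f_1=\cdots=f_L=0$. Fix a point of $W$. For each $j$, some partial derivative in $\tau^j$ of some component of $f_j$ is nonzero at this point. Choose one of least order, which is at least one, and remove one differentiation. We obtain a scalar function $h_j$ and a coordinate $\tau^j_{i_j}$ such that, at the point,
$$h_j=0,\qquad\partial h_j/\partial\tau^j_{i_j}\ne0.$$

The function $h_j$ does not depend on later rounds. Hence the Jacobian of $(h_1,\dots,h_L)$ with respect to the $L$ chosen coordinates is triangular and nonsingular wherever the displayed conditions hold for all $j$. These conditions therefore define a submanifold of codimension $L$.

There are countably many choices of the $h_j$ and $i_j$, so countably many such submanifolds cover $W$. Since $\dim Z=L-1$, each has dimension one less than the number of dwell times. The projection of $W$ onto the dwell times thus has measure zero. ∎

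**Proof of Proposition 5.** Choose distinct real numbers $\lambda_1,\dots,\lambda_r$ outside the spectra of all $A_k$. Since $mq<p$, there are nonzero $v_j\in\mathbb R^p$ such that
$$\big(C(\lambda_jI-A_k)^{-1}F_k+D\big)v_j=0\quad\text{for all }k.$$
For $c\in\mathbb R^r$, set
$$
d(t)=\sum_jc_je^{\lambda_jt}v_j,\qquad x^k(t)=\sum_jc_je^{\lambda_jt}(\lambda_jI-A_k)^{-1}F_kv_j .
$$
Then $d\in\mathcal L_r$, and $(x^k,d)$ solves mode $k$ with zero output. The function $x^{\sigma(t)}(t)$ solves (1) provided it is continuous at every switch. With $K$ switches, this imposes $nK$ homogeneous linear equations on $c$. If $nK<r$, they have a nonzero solution, which gives a nonzero input with zero output. ∎

**Proof of Theorem 6.** We use a rescaling of the type familiar from high-gain observers [15]. Let $\eta=(d,\dots,d^{(s-1)})$, let $Q$ be the block shift, and let $H=[I\ 0\ \cdots\ 0]$. With $n'=n+sp$, the vector $z=(\eta,x)\in\mathbb R^{n'}$ satisfies
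$$
\dot z=A_\sigma'z+Bd^{(s)},\qquad y=C'z,
$$
where $B$ injects into the last block of $\eta$. It takes $s-1$ shifts to reach the first block, so
$$
C'A_w'B=0\quad\text{for }|w|\le s-2. \tag{5}
$$

*Scaled coordinates.* Let $\mathcal O_j$ be the span of the rows of all $C'A_w'$ with $|w|\le j$, and set $\mathcal O_{-1}=\{0\}$. By Lemma 15, the coordinate functionals of $x$ and $d$ lie in $\mathcal O_{2n}$. Multiplying those of $d$ by powers of $A_1'$ shows that $\mathcal O_j$ is the whole dual space for large $j$.

Choose a basis of rows $c_1,\dots,c_{n'}$ with *levels* $g_i$, such that the rows of level at most $j$ form a basis of $\mathcal O_j$. Then $c_iA_k'=\sum_la^k_{il}c_l$, where $a^k_{il}=0$ if $g_l>g_i+1$.

On the period starting at $t_0$, put $\xi_i(u)=\varepsilon^{g_i}c_iz(t_0+\varepsilon u)$ for $0\le u\le1$. In mode $k$,
$$
\frac{d\xi_i}{du}=\sum_lE_k(\varepsilon)_{il}\,\xi_l+\varepsilon^{g_i+1}c_iB\,d^{(s)},\qquad E_k(\varepsilon)_{il}=\varepsilon^{g_i+1-g_l}a^k_{il}.
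$$
The matrices $E_k(\varepsilon)$ are polynomial in $\varepsilon$. By (5), $c_iB=0$ unless $g_i+1\ge s$. Hence the forcing term is $O(\varepsilon^s\|d^{(s)}\|_I)$ for $\varepsilon\le1$. Moreover, $y=\Gamma\xi$, where $\Gamma$ is independent of $\varepsilon$ and its rows span the coordinates of level zero.

*The limit system is observable.* The rows $c_iA_k'$ with $g_i=j$ span $\mathcal O_{j+1}/\mathcal O_j$. Their coordinates in this quotient are the corresponding rows of $E_k(0)$. By induction, the rows of the matrices $\Gamma E_w(0)$ with $|w|=j$ span the coordinates of level $j$. Thus, for each $v\ne0$, some word with $|w|<n'$ has $\Gamma E_w(0)v\ne0$.

*Choice of $\sigma_1$.* Start from a signal of duration zero. Suppose that a nonzero initial state of the limit system gives zero output under the current signal, and let $v\neq0$ be its final state. Take a word $w=k_1\cdots k_g$ for $v$ as above. The analytic function
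$$\Gamma e^{E_{k_g}(0)\tau_g}\cdots e^{E_{k_1}(0)\tau_1}v$$
has a nonzero mixed derivative at the origin. It is therefore nonzero for some positive $\tau_i$ with sum less than $1/n'$.

Appending these intervals strictly reduces the subspace of initial states with zero output. After at most $n'$ steps, that subspace is trivial. Prolong the signal to duration one and repeat it periodically.

*Estimates.* Under $\sigma_1$, the observability Gramian of $(E_{\sigma_1}(\varepsilon),\Gamma)$ on $[0,1]$ is continuous in $\varepsilon$ and positive definite at $\varepsilon=0$. It is thus uniformly positive definite on some $[0,\varepsilon_0]$ with $\varepsilon_0\le1$. The transition matrices are uniformly bounded there. Variation of constants then bounds first $\xi(0)$ and next the whole trajectory:
$$\|\xi\|_{[0,1]}\le\kappa'\big(\|y\|_I+\varepsilon^s\|d^{(s)}\|_I\big).$$
Each coordinate of $(x,d)$ is a fixed linear combination of the quantities $\varepsilon^{-g_i}\xi_i$ with $g_i\le2n$. This proves (a).

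For (b), Bernstein's inequality gives $\|d^{(s)}\|_{\mathbb R}\le\Omega^s\|d\|_{\mathbb R}$. Taking the supremum of (4) over all periods yields
$$\|(x,d)\|_{\mathbb R}\le\kappa\varepsilon^{-2n}\|y\|_{\mathbb R}+\tfrac12\|d\|_{\mathbb R}.$$
Since $d$ is bounded, the last term can be absorbed. ∎

**Proof of Theorem 8.** We use the transpose of the criterion of Liu, Lin, and Chen [10], whose proof was completed by Zhang, Xia, and Li [11]. For dedicated sensors, it reads as follows. Condition (C1) holds for almost every realization if and only if every state has a path to a measured state in the union digraph and $[\bar A_1;\dots;\bar A_m;\bar C]$ has generic rank $n$.

Let $\theta\in\mathbb R^\mu$ collect the parameters. For a tight set $S$, let $\delta_S(\theta,\lambda)$ be the minor of $P(\lambda)$ with columns $S$ and rows $N(S)$. It is a signed sum of monomials, one for each perfect matching between $S$ and $N(S)$.

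These monomials are distinct. Indeed, a monomial identifies the parameter edges used, and each remaining row has only one derivative edge. Hence $\delta_S$ depends on $\lambda$ if and only if $S$ is resonant.

*Necessity.* If (i) fails, the coordinate subspace of an unmeasured target-SCC violates (C1). If (ii) fails, $P(0)$ is rank deficient for every $\theta$.

If a resonant set $S$ misses $\mathcal J$, then the columns $S$ of $P(\lambda)$ vanish outside the rows $N(S)$. For almost every $\theta$, the polynomial $\delta_S(\theta,\cdot)$ is nonconstant, and (C2) fails at any of its roots.

*Sufficiency.* By (i), (ii), and the cited criterion, (C1) holds for almost every $\theta$. By (ii), $P(0)$ has full column rank for almost every $\theta$.

It remains to exclude $P(\lambda)z=0$ with $\lambda\ne0$ and $z\ne0$. The support $S$ of such a vector lies in $\mathcal V\setminus\mathcal J$, so $|N(S)|\ge|S|$ by (ii). We show that each of the finitely many supports can occur only for a null set of parameters.

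If $|N(S)|=|S|$, then $\delta_S$ is independent of $\lambda$ by (iii), and it is a nonzero polynomial by (ii). The vector $z$ can exist only where this polynomial vanishes.

Let $|N(S)|>|S|$, and normalize one fixed coordinate of $z$ in $S$ to one. If a row is joined to $S$ only by its derivative edge, its equation reads $\lambda z_v=0$ for some $v\in S$, which is impossible. Otherwise, select in each row of $N(S)$ one parameter edge to $S$. The equation of that row expresses the selected parameter as a rational function of $\lambda$, $z$, and the unselected parameters.

Thus $\theta$ lies in the image of a rational map of
$$1+(|S|-1)+(\mu-|N(S)|)<\mu$$
complex variables. This image is contained in a proper algebraic subset of $\mathbb C^\mu$, whose real points form a null set. Theorem 3 completes the proof. ∎

**Proof of Corollary 9.** For $S\subseteq\mathcal V\setminus\mathcal J$, the set $N(S)$ contains the $|S|$ rows matched with $S$. So $S$ is tight exactly when it has no other neighbor. Equivalently, no arc of $\mathcal G_{\mathcal M}$ leaves $S$, and $S$ has no free vertex.

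For a tight $S$, the perfect matchings between $S$ and $N(S)$ arise from $\mathcal M$ by exchanges along vertex-disjoint cycles of $\mathcal G_{\mathcal M}$ in $S$. Hence $S$ is resonant exactly when it contains a cycle with a derivative arc. This happens exactly when it contains some $\mathcal Z_b$, and therefore $\mathcal T_b$.

Each $\mathcal T_b$ has no outgoing arc and no free vertex, so it is resonant. Finally, the sets $\mathcal Z_b$ are disjoint, and each contains the tail of a derivative arc, which is a state. Thus $\beta\le n$. ∎

**Proof of Theorem 10.** The set $\mathcal J_0$ satisfies (ii) by construction. It satisfies (i) because a state matched with $t_a$ is not matched into $\mathcal R$, and Step 3 covers the unmatched rows $t_a$. Counting the two kinds of matched rows gives $|\mathcal J_0|\le n+p+\alpha-\nu$.

Conversely, let $\mathcal J'$ satisfy (i) and (ii). Match $\mathcal V\setminus\mathcal J'$ into $\mathcal R$, and match one measured state of each $\mathcal S_a$ with $t_a$. This gives $n+p-|\mathcal J'|+\alpha\le\nu$, which proves the first claim.

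The output contains $\mathcal J_0$ and meets every $\mathcal T_b$. It is therefore feasible, by Theorem 8 and Corollary 9.

Let $\mathcal J^*$ be optimal. Then $|\mathcal J_0|\le|\mathcal J^*|$, and $\mathcal J^*$ meets each of the at most $n$ resonant sets $\mathcal T_b$. By the greedy set-cover bound [16], Step 5 adds at most $(1+\ln n)|\mathcal J^*|$ variables. Every step takes polynomial time. ∎

**Proof of Theorem 12.** By Theorems 8 and 10, it suffices to show that (i) implies (iii). Fix a matching of $\mathcal D$ that attains the load $\ell$. Let $S$ be resonant, and write $S_x=S\cap\mathcal X\ne\emptyset$ and $S_d=S\cap\mathcal D$. Through the derivative edges, $N(S)$ contains all $m$ rows of each state in $S_x$.

Suppose that $m\ge\ell+2$. The set $N(S)$ also contains the $|S_d|$ rows matched with $S_d$, and at most $\ell|S_x|$ of these belong to states in $S_x$. Hence
$$
|N(S)|\ge m|S_x|+|S_d|-\ell|S_x|\ge|S|+|S_x|>|S| .
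$$
This contradicts tightness, so there is no resonant set.

Now suppose that the inputs are persistent and $m\ge\ell+1$. Let $U$ consist of $S_x$ and the states that have a row matched with an input in $S_d$. By persistence, $U\times\mathbb M\subseteq N(S)$. Therefore
$$
|S|\le|S_x|+\ell|U|\le m|U|\le|N(S)|=|S| .
$$
Equality throughout forces $S_x=U$ and $N(S)=S_x\times\mathbb M$. So no edge of the union digraph leaves $S_x$. This nonempty set therefore contains a target-SCC, which $\mathcal J$ meets by (i). ∎

**Proof of Theorem 13.** Consider a set-cover instance with a nonempty universe $U$ and a family $\mathcal F$ that covers it. Let $\gamma\ge1$ be the minimum size of a cover. For some $c_0>0$, approximating $\gamma$ within $c_0\log(|U|+|\mathcal F|)$ is NP-hard [17].

Create states $x_e$ for $e\in U$, states $u_f,v_f$ for $f\in\mathcal F$, and one more state $o$. Add the following edges and inputs:

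- a self-loop at every state, and the edges $u_f\to v_f\to o$, in every mode;
- the edges $x_e\to u_f$ for $e\in f$, in mode 1 only;
- for each $e$, a set $\mathcal D_e$ of $m-1$ inputs that enter only $x_e$, in every mode;
- for each $f$, a set $\mathcal D_f$ of inputs that enter only $u_f$.

In case (a), $\mathcal D_f$ is one input that acts only in mode 1, so $\ell=m-1$. In case (b), it consists of $m$ inputs that act in every mode, so the inputs are persistent and $\ell=m$. In both cases, $|N(\mathcal D_f)|=|\mathcal D_f|$ and $(u_f,1)\in N(\mathcal D_f)$.

The only target-SCC is $\{o\}$. Using parameter edges, match $\{x_e\}\cup\mathcal D_e$ onto the rows of $x_e$, and $\mathcal D_f$ onto $N(\mathcal D_f)$. Match $u_f$ with $(v_f,1)$ and $v_f$ with $(v_f,2)$. Thus $\{o\}$ satisfies (i) and (ii). We show that the optimum of $\mathcal P$ is $1+\gamma$.

For each $e$, consider
$$
T_e=\{x_e\}\cup\mathcal D_e\cup\bigcup_{f\ni e}\mathcal D_f .
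$$
Its neighbors are the $m$ rows of $x_e$ and the sets $N(\mathcal D_f)$ with $f\ni e$, so it is tight. Replacing the self-loop edge of $x_e$ in the matching by the parallel derivative edge shows that it is resonant.

A feasible $\mathcal J$ therefore contains $o$ and meets every $T_e$. For each sensor in $\mathcal D_f$, choose $f$. For each sensor in $\{x_e\}\cup\mathcal D_e$, choose any set containing $e$. The chosen sets form a cover of size at most $|\mathcal J|-1$.

Conversely, given a cover, measure $o$ and one input of $\mathcal D_f$ for each $f$ in the cover. Choose the input that was matched with $(u_f,1)$, so that this row becomes unmatched. Every unmeasured state is then free:

- $v_f$ is adjacent to the unmatched rows of $o$;
- $u_f$ is adjacent to $(v_f,2)$, and so has an arc to $v_f$;
- $x_e$ is adjacent to the unmatched row $(u_f,1)$ of a set $f$ that covers $e$.

Since every $\mathcal Z_b$ contains a state that is not free, we have $\beta=0$. The placement is feasible by Corollary 9.

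Hence the optimum is $1+\gamma\le2\gamma$, and a $\rho$-approximation for $\mathcal P$ gives a $2\rho$-approximation for set cover. Since $n=|U|+2|\mathcal F|+1$, the result follows. ∎

**Proof of Corollary 14.** Since $\ell\le m-1$, the inputs can be matched so that each state keeps an unused row. Match each state with that row through its self-loop. Then (ii) holds for every $\mathcal J$, and Theorem 12 leaves only (i). The target-SCCs can be computed in linear time.

Now let $F_k=F$ be fixed and injective. Because of the self-loops, $A_2-A_1$ is invertible for almost every realization. Then $P(\lambda)(x,d)=0$ gives first $x=0$ and next $Fd=0$, so (C2) holds. By the criterion cited in the proof of Theorem 8, (C1) holds for almost every realization exactly when (i) holds. ∎

## References

[1] E. A. Reed, G. Ramos, P. Bogdan, and S. Pequito. Minimum structural sensor placement for switched linear time-invariant systems and unknown inputs. arXiv:2107.13493, 2021.

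[2] B. P. Molinari. A strong controllability and observability in linear multivariable control. *IEEE Trans. Automatic Control*, 21, 1976.

[3] S. Sundaram and C. N. Hadjicostis. Designing stable inverters and state observers for switched linear systems with unknown inputs. *Proc. IEEE Conference on Decision and Control*, 4105–4110, 2006.

[4] T. Boukhobza and F. Hamelin. Observability of switching structured linear systems with unknown input. A graph-theoretic approach. *Automatica*, 47, 2011.

[5] R. Cheng, Y. Zhang, et al. Minimal sensor placement for generic state and unknown input observability. *IEEE Trans. Control of Network Systems*, 2025.

[6] A. Martinelli. Nonlinear unknown input observability and unknown input reconstruction: The general analytical solution. *Information Fusion*, 2022; arXiv:2201.07610.

[7] D. Goshen-Meskin and I. Y. Bar-Itzhack. Observability analysis of piece-wise constant systems, Parts I and II. *IEEE Trans. Aerospace and Electronic Systems*, 28, 1992.

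[8] A. Eslami and J. Yu. Resilient control of switched vehicle platoons under false data injection attacks. arXiv:2607.28794, 2026.

[9] Z. Sun, S. S. Ge, and T. H. Lee. Controllability and reachability criteria for switched linear systems. *Automatica*, 38, 2002.

[10] X. Liu, H. Lin, and B. M. Chen. Structural controllability of switched linear systems. *Automatica*, 49:3531–3537, 2013.

[11] Y. Zhang, Y. Xia, and A. Li. Generalized cactus and structural controllability of switched linear continuous-time systems. *IEEE Trans. Automatic Control*, 2025.

[12] K. Murota. *Matrices and Matroids for Systems Analysis*. Springer, 2000.

[13] S. Pequito and G. J. Pappas. Structural minimum controllability problem for switched linear continuous-time systems. *Automatica*, 78, 2017.

[14] E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Science*, 12, 2002.

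[15] J.-P. Gauthier, H. Hammouri, and S. Othman. A simple observer for nonlinear systems: Applications to bioreactors. *IEEE Trans. Automatic Control*, 37, 1992.

[16] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research*, 4, 1979.

[17] R. Raz and S. Safra. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *Proc. ACM Symposium on Theory of Computing*, 1997.
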